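# The square-root law for Hoffman constants of convex constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ngai, Kruger and Théra characterized the semi-infinite convex systems whose Hoffman constants stay bounded under perturbation. We study how regularly the best constant depends on the data. If a system has a global error bound at one level, then at almost every higher level a right-hand side perturbation of size $\varepsilon$ changes the best constant by $O(\sqrt\varepsilon)$. No smaller modulus is valid, even for two convex inequalities in $\mathbb R^9$ with bounded solution sets and Slater points. In particular, the best constant can be a nowhere differentiable function of the right-hand side. The examples come from a realization theorem which holds for a concave modulus $w$ if and only if $\int_0^1 w(s)^2s^{-2}\,ds<\infty$. For normalized systems of $m$ linear inequalities in fixed dimension $n$, with $m$ large and $\varepsilon$ small, the largest possible change at a typical level has exact order $\min\{\sqrt\varepsilon,\ m^{\lceil n/2\rceil}\varepsilon\}$. We also show that one of the constants proposed by Ngai, Kruger and Théra need not be a Hoffman constant for nearby semi-infinite systems.

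**Mathematics Subject Classification:** 49J52, 90C31, 90C34, 52B05

**Key words:** error bounds, Hoffman constants, Hölder continuity, semi-infinite systems

## 1 Introduction

This paper concerns the rate at which the best constant in an error bound reacts to a change of the data. We work in Euclidean space $\mathbb R^n$ with the system

$$f_t(x)\le r\quad\text{for all } t\in T. \tag{1}$$

The index space $T$ is compact, each $f_t:\mathbb R^n\to\mathbb R$ is convex, and $f_t(x)$ is jointly continuous in $(t,x)$. We call the number $r$ the *level*. Put $f:=\max_t f_t$, which we assume nonconstant, and $S_f(r):=\{x: f(x)\le r\}$. When this set is nonempty, the *best Hoffman constant* $c_f(r)$ is the least $c\in(0,\infty]$ such that

$$d(x,S_f(r))\le c\,[f(x)-r]_+\quad\text{for all }x\in\mathbb R^n .$$

A perturbation $\pi\in C(T,\mathbb R)$ of the right-hand side replaces $f$ by $f^\pi:=\max_t(f_t-\pi(t))$. We measure its relative effect by

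$$\omega(r,\varepsilon):=\sup\big\{|\log c_{f^\pi}(r)-\log c_f(r)| :\ \|\pi\|_\infty\le\varepsilon\big\}.$$

Error bounds for finite linear systems go back to Hoffman [9]. Boundedness of the constants under perturbation was studied by Luo & Tseng [12] for linear systems and by Deng [8] for convex ones. Ngai, Kruger & Théra [14] characterized it for semi-infinite convex systems; see Kruger, López & Théra [11] and Wei, Théra & Yao [15] for later developments. Azé & Corvellec [2] constructed Hoffman constants for finite linear systems which, under a nondegeneracy condition, are locally Lipschitz in the data, and [14, Section 4] gives semi-infinite versions. These constants are upper estimates of the best one.

For the best constants, Camacho, Cánovas & Parra [7] give formulas in the linear case. Camacho [5] treats local moduli of finite $C^2$ convex systems, and [6] studies continuity of the local modulus of finite linear systems. We know of no earlier sharp rate of continuity. A term $\sqrt\varepsilon$ does arise from Ekeland's principle in the proof of [14, Theorem 8]. There it accompanies a constant strictly worse than the nominal one, so it does not give a rate.

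We prove three results.

* Above any level with a global error bound, $\omega(r,\varepsilon)=O(\sqrt\varepsilon)$ for almost every $r$ (Theorem 3).
* Every modulus $o(\sqrt\varepsilon)$ fails for some pair of convex inequalities with stable error bounds, and it fails at every right-hand side in an open set (Corollary 7). This follows from a realization theorem governed by a sharp integral test (Theorem 6).
* For normalized systems of $m$ linear inequalities in fixed dimension $n$, the worst behavior at typical levels is $\min\{\sqrt\varepsilon,m^{\lceil n/2\rceil}\varepsilon\}$ (Corollary 11). This locates the transition from Lipschitz behavior to the square-root law as constraints are added.

Section 2 contains the upper estimate and a counterexample to [14, Lemma 10]. Section 3 treats pairs of convex inequalities, and Section 4 treats finite linear systems.

## 2 Continuity of Hoffman constants for convex systems

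We use the following known formulas; see [2] and [14, Theorem 1].

**Theorem 1** *Let $f:\mathbb R^n\to\mathbb R$ be convex and nonconstant, with $S_f(r)\neq\emptyset$. Then*

$$\frac1{c_f(r)}=\inf_{f(x)>r}d(0,\partial f(x))=\inf_{\bar x\in\operatorname{Bdry}S_f(r)}\ \liminf_{x\to\bar x,\ f(x)>r}d(0,\partial f(x)).$$

Thus $c_f$ is nonincreasing, and the first infimum may be restricted to any strip $r<f(x)<r+\delta$. Since $\partial f$ is locally bounded with closed graph, we also have

$$1/c_f(r)\ \ge\ \inf\{d(0,\partial f(x)):\ f(x)=r\}. \tag{2}$$

The next lemma compares an arbitrary perturbation with a change of level.

**Lemma 2** *Let $f,g:\mathbb R^n\to\mathbb R$ be convex, with $f$ nonconstant. Let $0<\varepsilon<h$ and $S_f(r-h)\ne\emptyset$. If $|f-g|\le\varepsilon$ wherever $\min\{f,g\}\le r+2h$, then*

$$\frac{h-\varepsilon}{h+\varepsilon}\,c_f(r+h)\ \le\ c_g(r)\ \le\ \frac{h+\varepsilon}{h-\varepsilon}\,c_f(r-h).$$

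**Proof.** The function $f$ takes both values $r\pm h$, so $g$ is nonconstant and $S_g(r)\neq\emptyset$. Let $r<g(x)<r+h$. Then $f(x)>r-h$, and the projection $y$ of $x$ onto $S_f(r-h)$ satisfies $f(y)=r-h$. The number $E:=g(x)-g(y)$ exceeds $h-\varepsilon$, so

$$\|x-y\|\le c_f(r-h)(E+2\varepsilon)\le \frac{h+\varepsilon}{h-\varepsilon}\,c_f(r-h)\,E .$$

Every $x^*\in\partial g(x)$ has $\|x^*\|\ge E/\|x-y\|$, and Theorem 1 gives the second inequality. For the first, exchange $f$ and $g$: take $x$ with $r+h<f(x)<r+2h$ and project it onto $S_g(r)$. □

Write $\ell:=\log c_f$. If moreover $h\ge2\varepsilon$ and $c_f(r-h)<\infty$, the lemma yields

$$|\log c_g(r)-\log c_f(r)|\ \le\ \ell(r-h)-\ell(r+h)+4\varepsilon/h. \tag{3}$$

In the following statement, the choice of the level $-1$ is only a normalization.

**Theorem 3** *Suppose that $S_f(-1)\neq\emptyset$ and $c_f(-1)<\infty$.*

*(i). For almost every $r>-1$, one has $\omega(r,\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$.*

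*(ii). If $S_f(-1)$ is bounded, then for almost every $r>-1$ one has $|c_g(r)-c_f(r)|=O(\sqrt\varepsilon)$, uniformly over all convex $g$ with $|g(x)-f(x)|\le\varepsilon(1+\|x\|)$ on $\mathbb R^n$.*

*(iii). Let $K:=c_f(-1)/c_f(2)$, $0<\varepsilon\le1/4$ and $0<\alpha<1$. For all $r\in[0,1]$ outside a set of measure at most $\alpha$,*
$$\omega(r,\varepsilon)\le(4+2\log K)\sqrt\varepsilon/\alpha .$$

**Proof.** The monotone function $\ell$ is differentiable almost everywhere. At a point of differentiability, (3) with $h=\sqrt\varepsilon$ proves (i).

In (ii), $f$ grows at least linearly. For small $\varepsilon$, the set where $\min\{f,g\}\le r+2$ therefore lies in a ball $B(0,R)$ independent of $g$ and $\varepsilon$. Repeat the argument with $(1+R)\varepsilon$ in place of $\varepsilon$.

For (iii), note that
$$\int_0^1\big(\ell(r-h)-\ell(r+h)\big)\,dr=\int_{-h}^{h}\ell-\int_{1-h}^{1+h}\ell\le2h\log K .$$
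Take $h=\sqrt\varepsilon$ and apply Markov's inequality to the right side of (3). □

Part (ii) covers the perturbations of [14, Theorem 8]. Exceptional levels are unavoidable. Indeed, for a strictly increasing convex $f$ on $\mathbb R$ we have $c_f(f(x))=1/f'_+(x)$, and this can jump.

**Example 4** Consider a linear system $\langle a(t),x\rangle\le b(t)$, $t\in T$. Take the compact sets $J\subseteq T$ whose constraints are all active at one solution, or whose vectors $a(t)$ are all orthogonal to one nonzero recession direction. In [14], $c_2(a)$ is the supremum of $1/d(0,\operatorname{co}a(J))$ over those of these sets for which $0\notin\operatorname{co}a(J)$. Lemma 10 of that paper asserts that $c_2(a)$ remains a Hoffman constant for all nearby right-hand sides.

This fails for $n=1$, $T=[1,3]$, $a(t)=t$ and $b(t)=(t-2)^2/2$. The solution set is $(-\infty,0]$, and the only nonempty admissible $J$ is $\{2\}$. So $c_2(a)=1/2$, which is also the best nominal constant. For $0<\varepsilon\le1$, put $b':=\max\{b-\varepsilon,-\varepsilon/2\}$, so that $\|b'-b\|_\infty\le\varepsilon$. At $x=0$ the new residual is $\varepsilon/2>0$, and it is attained whenever $|t-2|\le\sqrt\varepsilon$. By Theorem 1, the new best constant is at least $1/(2-\sqrt\varepsilon)$.

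Consequently, no Lipschitz function of the data can be a Hoffman constant near this system and be exact at it. The proof in [14] uses the inclusion of nearby active sets in the nominal one, which can fail when $T$ is infinite. The example does not affect the larger constant $c_1$ of [14, Theorem 9].

## 3 Sharpness for systems of two convex inequalities

The perturbation in Example 4 changes shape with $\varepsilon$. One might still hope for Lipschitz behavior at almost every point of a fixed finite-dimensional family of right-hand sides. This holds for one inequality, by monotonicity. We show that it fails for two.

Let $Q:=[-1,1]^2$. For convex $f_1,f_2:\mathbb R^n\to\mathbb R$, denote by $S(r,s)$ the solution set and by $C(r,s)$ the best Hoffman constant of

$$f_1(x)\le r+s,\qquad f_2(x)\le r. \tag{4}$$

Call the pair *regular* if, for each $(r,s)\in Q$, system (4) has a bounded solution set and a Slater point. Such systems have stable global error bounds by [14, Theorem 8].

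We first need a smooth map onto a prescribed family of functions. The construction by nested cubes is due to Whitney [16]; see also Kaufman [10].

**Lemma 5** *Let $X$ be a Banach space, $D\subset\mathbb R^3$ a nonempty compact set, and $\gamma:D\to X$ a Lipschitz map. There is a $C^2$ map $\Gamma$ from the unit sphere $\mathbb S^7\subset\mathbb R^8$ to $X$ such that*
$$\gamma(D)\subseteq\Gamma(\mathbb S^7)\subseteq\overline{\operatorname{co}}\,\gamma(D).$$

**Proof.** We may assume $D\subseteq[0,1]^3$. Repeatedly divide this cube into $5^{21}$ equal closed cubes. The resulting cubes $D_\sigma$ are indexed by words $\sigma$ and have side $5^{-7|\sigma|}$. Let $\sigma^-$ denote the parent of $\sigma$. Choose $x_\sigma\in\gamma(D\cap D_\sigma)$ if this set is nonempty, and put $x_\sigma:=x_{\sigma^-}$ otherwise. Then $\|x_\sigma-x_{\sigma^-}\|=O(5^{-7|\sigma|})$.

Starting from $R_\emptyset:=[0,1]^7$, divide each cube $R_\sigma$ into $5^{21}$ equal cells. Its children are the cubes concentric with these cells and half as wide. Thus $R_\sigma$ has side $250^{-|\sigma|}$. By rescaling one smooth function, choose $\zeta_\sigma:\mathbb R^7\to[0,1]$ equal to $1$ on $R_\sigma$ and supported in the interior of its cell. Set

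$$\Gamma:=x_\emptyset+\sum_{\sigma\ne\emptyset}\zeta_\sigma\,(x_\sigma-x_{\sigma^-}).$$

The terms with $|\sigma|=j$ have disjoint supports, so their sum has $C^2$ norm $O(250^{2j}5^{-7j})=O((4/5)^j)$. Hence $\Gamma$ is $C^2$. By induction, the $j$th partial sum takes values in $\operatorname{co}\gamma(D)$ and equals $x_\sigma$ on $R_\sigma$ when $|\sigma|=j$.

Given $d\in D$, take nested cubes $D_\sigma$ containing $d$. At the common point of the corresponding cubes $R_\sigma$, the value of $\Gamma$ is $\gamma(d)$. Finally, $\Gamma$ is constant outside $[0,1]^7$, so stereographic projection transfers it to $\mathbb S^7$. □

**Theorem 6** *Let $w:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $w(0)=0$. Conditions (i) and (ii) below are equivalent.*

*(i). $\displaystyle\int_0^1\frac{w(s)^2}{s^2}\,ds<\infty$.*

*(ii). For every $W:[-1,1]\to\mathbb R$ with $|W(s)-W(s')|\le w(|s-s'|)$, there exist a regular pair on some $\mathbb R^n$ and a function $\Psi\in C^1(\mathbb R)$ with $\Psi'(0)<0$ such that*
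$$C(r,s)=\Psi\big(r+W(s)\big)\quad\text{for all }(r,s)\in Q .$$

*Under (i), one can take $n=9$, $f_1$ linear, and $\Psi(u)=\sqrt{1+(2-\kappa u)^2}$ for any sufficiently small $\kappa>0$.*

**Proof.** $(i)\Rightarrow(ii)$. Put $\phi(r,s):=r+W(s)$. We represent $\phi$ as the minimum of the $r$-derivatives of a family of convex functions. We then place this family in the support function of a moving convex body.

*Step 1: the family.* Let $\delta_j:=w(2^{1-j})$ for $j\ge0$. By (i), $\sum2^j\delta_j^2<\infty$, and hence $\sum\delta_j<\infty$. Therefore

$$g(r,s):=\int_0^r\min\{[t]_+,2\}\,dt+\sum_{j\ge0}\delta_j\big[r+2^{j+1}\delta_j|s|-\delta_j\big]_+$$

is convex and Lipschitz on $\mathbb R^2$. Its right derivative $g_r$ with respect to $r$ can be computed term by term, and

$$g_r(0,0)=0,\qquad g_r(r,s)\ge r+w(|s|)\quad\text{for }|r|,|s|\le2. \tag{5}$$

The inequality is clear for $s=0$. Otherwise choose $j$ with $2^{-j}\le|s|\le2^{1-j}$, so that $w(|s|)\le\delta_j$. If $r\ge-\delta_j$, the $j$th term contributes $\delta_j$ to $g_r$ and the integral contributes $[r]_+$. If $r<-\delta_j$, then $r+\delta_j<0\le g_r(r,s)$. This proves (5).

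For $\theta=(r_0,s_0)\in Q$, put
$$g^\theta(r,s):=\phi(\theta)\,r+g(r-r_0,s-s_0).$$
By (5), $g^\theta_r\ge\phi$ on $Q$, with equality at $\theta$.

Let $X$ be the Banach space of continuous functions $u$ on $\mathbb R^2$ with finite norm $\sup|u(r,s)|/(1+|r|+|s|)$. The map $(\theta,\phi(\theta))\mapsto g^\theta$ is Lipschitz from the graph of $\phi$ into $X$. Lemma 5 gives a $C^2$ family $(\Gamma_v)_{v\in\mathbb S^7}$ which contains every $g^\theta$ and lies in their closed convex hull. The functions $\Gamma_v$ are therefore convex and uniformly Lipschitz, and

$$\Gamma_v(r+t,s)-\Gamma_v(r,s)\ge t\,\phi(r,s)\quad\text{for }(r,s)\in Q,\ t\ge0. \tag{6}$$

*Step 2: the system.* For $y,\beta\in\mathbb R$, define

$$H(v,y,\beta):=4+y+\beta-\kappa\,\Gamma_v(\beta,y-\beta),$$
$$K(y,\beta):=\{z\in\mathbb R^8:\ \langle v,z\rangle\le H(v,y,\beta)\ \text{ for all }v\in\mathbb S^7\}.$$

For small $\kappa>0$ the following hold:

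(a) all difference quotients of $H$ in $y$ and in $\beta$ lie in $[0.9,1.1]$, and $\kappa|\phi|\le0.1$ on $Q$;

(b) for $(y,\beta)\in[-2,3]\times[-1,2]$, the function $H(\cdot,y,\beta)$ is positive and is the support function of $K(y,\beta)$.

To verify (b), extend $H(\cdot,y,\beta)$ positively homogeneously to $\mathbb R^8$. Its Hessian at a unit vector $v$ annihilates $v$ and equals $(4+y+\beta)I+O(\kappa)$ on $v^\perp$, uniformly on the rectangle. Since $4+y+\beta\ge1$ there, the extension is convex, which gives (b).

On $\mathbb R^8\times\mathbb R$, set
$$f_1(z,y):=y,\qquad f_2(z,y):=\min\{\beta:\ z\in K(y,\beta)\}.$$
By (a), $f_2$ is finite, and $f_2(z,y)\le\beta$ holds exactly when $z\in K(y,\beta)$. Since $H$ is concave in $(y,\beta)$, the function $f_2$ is convex.

The sets $K(y,r)$ are bounded, increase with $y$, and are empty for very negative $y$. Hence $S(r,s)$ is bounded. For $(r,s)\in Q$, (b) gives $f_2(0,r+s)<r$, and decreasing $y$ slightly produces a Slater point. The pair is therefore regular.

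*Step 3: its best constant.* Fix $(r,s)\in Q$ and put $p:=2-\kappa\phi(r,s)\ge1.9$. By (6),

$$H(v,r+s+t,r+t)-H(v,r+s,r)\le pt\qquad(t\ge0). \tag{7}$$

Choose $\bar v$ with $\Gamma_{\bar v}=g^{(r,s)}$. For $v=\bar v$, the left side of (7) is $pt+o(t)$ as $t\downarrow0$. By (b), there is $z_t\in K(r+s+t,r+t)$ with $\langle\bar v,z_t\rangle=H(\bar v,r+s+t,r+t)$. The point $(z_t,r+s+t)$ has residual $t$ in (4). At this point the linear function $p\langle\bar v,z\rangle+y$ exceeds its maximum over $S(r,s)$ by $(p^2+1)t+o(t)$. This function has norm $\sqrt{1+p^2}$, so $C(r,s)\ge\sqrt{1+p^2}$.

For the reverse inequality, take $(z,y)$ with residual $t\in(0,1)$. By Theorem 1, it suffices to show that all subgradients of the residual at this point have norm at least $(1+p^2)^{-1/2}$, a number below $1/2$.

* If only the first inequality attains the residual, the gradient has norm $1$.
* If only the second does, all subgradients have norm at least $9/11$. Indeed, (a) gives $f_2(z,y+\lambda)\le f_2(z,y)-9\lambda/11$ for $\lambda>0$.
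* If both do, then $y=r+s+t$ and $z\in K(r+s+t,r+t)$. By (7) and (b), $d(z,K(r+s,r))\le pt$. Thus $d((z,y),S(r,s))\le t\sqrt{1+p^2}$, and the subgradient inequality gives the required bound.

Hence $C(r,s)=\sqrt{1+p^2}$.

$(ii)\Rightarrow(i)$. Since $w$ is subadditive, we may apply (ii) to $W(s):=w(|s|)$. The resulting $C$ is continuous on $Q$. Let $\sigma(v,r,s)$ be the support function of $S(r,s)$. For $r\ge-1$ and $|s|\le1$ it is finite, and it is concave in $(r,s)$.

Choose points $x_i$ with residuals $t_i>0$ at $(r,s)=(0,0)$ such that $d(x_i,S(0,0))/t_i\to C(0,0)$. Let $v_i$ be the unit vector pointing to $x_i$ from its projection onto $S(0,0)$. Then
$$\sigma(v_i,t_i,0)-\sigma(v_i,0,0)\ge d(x_i,S(0,0)).$$
By concavity, any cluster point $v$ of $(v_i)$ satisfies

$$\sigma(v,0,0)-\sigma(v,-t,0)\ge t\,C(0,0)\qquad(0<t\le1). \tag{8}$$

Consider the convex function $u(r,s):=C(0,0)\,r-\sigma(v,r,s)$. The error bound gives $\sigma(v,r,s)-\sigma(v,r-t,s)\le t\,C(r-t,s)$. Letting $t\downarrow0$, we obtain at interior points of $Q$

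$$(\alpha,\beta)\in\partial u(r,s)\quad\Longrightarrow\quad\alpha\ge C(0,0)-C(r,s). \tag{9}$$

By (8), $u(-t,0)\ge u(0,0)$, so some $(\alpha_0,\beta_0)\in\partial u(0,0)$ has $\alpha_0\le0$. By (9), $\alpha_0=0$.

Choose $s_*,\mu>0$ such that, for $0\le s\le s_*$, the point $(-w(s)/2,s)$ lies in $\frac12Q$ and $\Psi(0)-\Psi(w(s)/2)\ge\mu w(s)$. Let $L$ bound the subgradients of $u$ on $\frac12Q$. For a partition $0=s_0<\dots<s_J=s_*$, put

$$w_j:=w(s_j),\qquad\lambda_j:=\frac{w_j-w_{j-1}}{s_j-s_{j-1}},\qquad\lambda_{J+1}:=0 .$$

The sequence $(\lambda_j)$ is nonincreasing. For $j\ge1$, choose $(\alpha_j,\beta_j)\in\partial u(-w_j/2,s_j)$. Then $\alpha_j\ge\mu w_j$ by (9). Monotonicity of $\partial u$ gives $2(\beta_j-\beta_{j-1})\ge\lambda_j(\alpha_j-\alpha_{j-1})$. Summing over $j$ and using summation by parts twice,

$$4L\ \ge\ \sum_{j=1}^J(\lambda_j-\lambda_{j+1})\alpha_j\ \ge\ \mu\sum_{j=1}^J(\lambda_j-\lambda_{j+1})w_j\ =\ \mu\sum_{j=1}^J\lambda_j^2(s_j-s_{j-1}).$$

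As the mesh tends to zero, Fatou's lemma gives $\int_0^{s_*}(w')^2\le4L/\mu$. Hardy's inequality $\int_0^{s_*}(w(s)/s)^2\,ds\le4\int_0^{s_*}(w')^2$ now proves (i). □

For instance, if $w(s)=\sqrt s\,(\log(1/s))^{-\nu}$ near zero, then (ii) holds exactly when $\nu>1/2$. By using widely separated scales, we can defeat every modulus smaller than the square root.

**Corollary 7** *Let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\eta(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$. There is a regular pair on $\mathbb R^9$ such that $C$ is continuous on $Q$ and*

$$\limsup_{s'\to s}\frac{|C(r,s')-C(r,s)|}{\eta(|s'-s|)}=\infty\quad\text{for every }(r,s)\in Q .$$

*In particular, $C$ can be nowhere differentiable on $Q$.*

**Proof.** Choose $\varepsilon_j\downarrow0$ in $(0,1)$ so quickly that the numbers $A_j:=2^{-j}\sqrt{\varepsilon_j}$, $j\ge1$, satisfy

$$A_j\ge j\,\eta(\varepsilon_j),\qquad\varepsilon_j\sum_{i<j}A_i/\varepsilon_i\le A_j/8,\qquad A_{j+1}\le A_j/9 .$$

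The function $W(s):=\sum_jA_j\,d(s/\varepsilon_j,2\mathbb Z)$ has the concave modulus $w(s):=\sum_jA_j\min\{s/\varepsilon_j,1\}$. The norm of $w(s)/s$ in $L^2(0,\infty)$ is at most $\sum_jA_j\sqrt{2/\varepsilon_j}<\infty$. So Theorem 6 realizes $W$, and for small $\kappa$ the function $\Psi$ is bi-Lipschitz on the relevant interval.

On any interval of length $\varepsilon_j$, the $j$th term of $W$ oscillates by at least $A_j/2$. The other terms together oscillate by at most $A_j/4$. Hence for every $s\in[-1,1]$ there is $s'\in[-1,1]$ with $|s'-s|\le\varepsilon_j$ and
$$|W(s')-W(s)|\ge A_j/8\ge j\,\eta(|s'-s|)/8 .\qquad\square$$

**Remark 8** The same function $C$ occurs for a semi-infinite *linear* system in which $s$ moves a single entry of the right-hand side. Take a closed ball containing $S(1,1)$ in its interior. Replace $f_2$ by the compact family of its affine minorants that are exact at some point of this ball. The maximum is unchanged on the ball. By convexity the solution sets for $(r,s)\in Q$ are unchanged, and by Theorem 1 so are the best constants.

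## 4 Sensitivity of Hoffman constants for finite linear systems

Let now $T$ be finite and $f_t(x)=\langle a(t),x\rangle-b(t)$. Write $\|a\|:=\max_t\|a(t)\|$ and $k:=\lceil n/2\rceil$.

We use the following consequence of McMullen's upper bound theorem [13]: if $m\ge k$, a polytope of dimension at most $n+1$ with at most $m+1$ facets has at most
$$M:=2\big(e(m+1)/k\big)^k$$
vertices.

**Theorem 9** *Suppose that $|T|\le m$, $m\ge k$ and $S_f(-1)\ne\emptyset$. Let $0<\alpha<1$ and $0<\varepsilon\le\alpha/(4M)$. Then $\omega(r,\varepsilon)\le8M\varepsilon/\alpha$ for all $r\in[0,1]$ outside a set of measure at most $\alpha$.*

**Proof.** For nonempty $J\subseteq T$, the points $(x,f(x))$ at which all indices of $J$ are active form a possibly empty face $F_J$ of the epigraph of $f$. Let $r_J$ be the supremum of the last coordinate on $F_J$. By Theorem 1,
$$1/c_f(r)=\min\{d(0,\operatorname{co}a(J)):\ r_J>r\}.$$

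Each finite $r_J$ is the constant value of the last coordinate on some minimal face of the epigraph. After factoring out the lineality space, the minimal faces become vertices. One additional inequality then gives a polytope retaining all of them. So there are at most $M$ distinct finite values $r_J$.

Put $h:=\alpha/(2M)\ge2\varepsilon$. For $r\in[0,1]$ outside a set of measure at most $\alpha$, the function $c_f$ is constant on $[r-h,r+h]$. Now apply (3). □

For the lower bound we fold an interval repeatedly. The sawtooth representation of the parabola is due to Yarotsky [17], and linear relaxations of it appear in [3]. Related polyhedra with large projections are those of Ben-Tal & Nemirovski [4] and Amenta & Ziegler [1]. Here we also need the folded path to determine the Hoffman constant of the whole system, with a condition number polynomial in $n$.

**Theorem 10** *Let $n\ge1$ and $q\ge2$ be integers, and let $0<\varepsilon\le q^{-2k}/(2n)$. There is a system of at most $k(q+1)+3$ linear inequalities in $\mathbb R^n$, depending on $q$ and $\varepsilon$, such that $S_f(-1)$ is nonempty and bounded, $c_f(-1)\le3$, $\|a\|\le62n^3$, and*

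$$\omega(r,\varepsilon)\ge\frac{q^k\varepsilon}{200\,n^3}\quad\text{for all but finitely many }r\in[0,1].$$

**Proof.** *Step 1: a convex function with a folded valley.* Let $\psi$ and $Z$ be the piecewise affine interpolants at the nodes $l/q$, $0\le l\le q$, with values

$$\psi(l/q)=(l/q)^2-l/q,\qquad Z(l/q)=\begin{cases}0,&l\text{ even},\\ 1,&l\text{ odd}.\end{cases}$$

Let $\chi$ interpolate $(y^2-y)/2$ at the nodes $l/q$, $-1\le l\le q+1$. Extend all three functions to $\mathbb R$ by prolonging their end pieces.

The Lipschitz constants of $\psi$ and $Z$ are $1-1/q$ and $q$. At interior nodes their slopes jump by $2/q$ and $\pm2q$, respectively. So the two functions $\psi\pm q^{-2}Z$ are convex and $1$-Lipschitz, with $q+1$ affine pieces in total. The function $\chi$ is convex and $1$-Lipschitz, with $q+2$ pieces and slope jumps $1/q$.

Put $N:=n-k+1\in\{k,k+1\}$. Our variables are $x=y_0\in\mathbb R$ and
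$$u=(y_1,\dots,y_{k-1},z_0,\dots,z_{N-1}),\qquad\textstyle\sum_jz_j=0 .$$
Together they range over a Euclidean space of dimension $n$. With $s_j:=q^{-2j}$, define

$$E_j:=s_j\psi(y_j/s_j)+\big|y_{j+1}-s_{j+1}Z(y_j/s_j)\big|\quad(0\le j\le k-2),$$
$$E_{k-1}:=s_{k-1}\chi(y_{k-1}/s_{k-1}),\qquad E_k:=0,$$
$$G(x,u):=\max_{0\le j<N}G_j,\qquad G_j:=(k-j)E_j+z_j .$$

Expanding the absolute values shows that $G$ is the maximum of at most $k(q+1)+2$ affine functions. Their $x$-slopes lie in $[-n,n]$, and their $u$-gradients have norm at most $3n$.

Let $Y_j(x):=s_jZ^j(x)$, where $Z^j$ is the $j$th iterate, and put $\Phi(x):=N^{-1}\sum_j(k-j)E_j(Y(x))$. Let $U(x)$ be the point with coordinates $y_j=Y_j(x)$ and $z_j^*=\Phi(x)-(k-j)E_j(Y(x))$. At $(x,U(x))$ every $G_j$ equals $\Phi(x)$. We claim that

$$G(x,u)\ge\Phi(x)+\frac{\|u-U(x)\|}{5n^2}\quad\text{for all }(x,u). \tag{10}$$

Put $d_j:=|y_j-Y_j(x)|$ for $j<k$, $d_k:=0$, and $D:=\sum_jd_j$. Note that $d_0=0$. The Lipschitz constants above give

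$$d_{j+1}-d_j\le E_j(y)-E_j(Y)\le d_{j+1}+d_j\qquad(0\le j<k).$$

Multiplying the left inequalities by $k-j$ and summing, we get $\sum_j(G_j-\Phi)\ge D$. With $\Delta:=G-\Phi$, it follows that $D\le N\Delta$ and $\sum_j|G_j-\Phi|\le2N\Delta$. Since
$$z_j-z_j^*=G_j-\Phi-(k-j)\big(E_j(y)-E_j(Y)\big),$$
we have $\sum_j|z_j-z_j^*|\le2N\Delta+2kD$. Hence $\|u-U(x)\|\le(3+2k)N\Delta\le5n^2\Delta$, proving (10).

*Step 2: the system and its Hoffman constant.* Put $\kappa:=q^{2k}\varepsilon\le1/(2n)$ and

$$F(x,u):=x+\kappa\,G(x,20n^2u/\kappa),\qquad f:=\max\{F,\,-6x-14\}.$$

The system consists of the affine functions forming this maximum. There are at most $k(q+1)+3$ of them, and $\|a\|\le62n^3$. Those forming $F$ have $x$-slopes in $[1/2,3/2]$.

Let $\varphi(x):=x+\kappa\Phi(x)$ and $V:=\kappa U/(20n^2)$. By (10),

$$F(x,u)\ge\varphi(x)+4\|u-V(x)\|,\qquad F(x,V(x))=\varphi(x). \tag{11}$$

Thus $\varphi=\min_uF(\cdot,u)$ has slopes in $[1/2,3/2]$, and the sublevel sets of $f$ are bounded. Since $\psi$ and $\chi$ vanish on $\{0,1\}$, and $Z$ maps this set into itself, $\varphi(0)=0$ and $\varphi(1)=1$. For $x'>x$, (11) gives
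$$4\|V(x)-V(x')\|\le F(x',V(x))-\varphi(x')\le x'-x,$$
so the piecewise affine map $V$ is $1/4$-Lipschitz.

For $r\ge-1$, put $x_r:=\varphi^{-1}(r)\ge-2$ and $\xi_r:=(x_r,V(x_r))$. Then $f(\xi_r)=r$, and $-6x-14$ is inactive there. At any other point with $F=r$ we have $u\ne V(x)$. By (11), each subgradient of $F$ at such a point has a $u$-component of norm at least $4$. Any convex combination of it with $(-6,0)$ has norm at least $2$: use the $u$-component if the weight of $(-6,0)$ is at most $1/2$, and the $x$-component otherwise. Consequently, $d(0,\partial f)\ge2$ at all points of $\{f=r\}$ other than $\xi_r$.

Using left derivatives, put $v:=(1,V'(x_r))$ and $\rho:=\varphi'(x_r)$. Every $p\in\partial f(\xi_r)$ satisfies $\langle p,v\rangle\ge\rho$. Since $\rho/\|v\|<2$, inequality (2) gives

$$c_f(r)\le\|v\|/\rho\le3. \tag{12}$$

*Step 3: the perturbation.* Let $r\in[0,1]$ with $x_r\notin q^{-k}\mathbb Z$. This excludes finitely many levels. Then $x_r$ lies in an interval $I=(\bar x,\bar x+q^{-k})\subset[0,1]$ with $\bar x\in q^{-k}\mathbb Z$. On $I$, the maps $\varphi$ and $V$ are affine. By (11),

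$$\langle p,v\rangle=\rho\ \text{ and }\ \|p\|\le4\quad\Longrightarrow\quad p\in\partial f(\xi_r). \tag{13}$$

Indeed, if $p=(p_x,p_u)$, the function $\varphi(x)+\langle p_u,u-V(x)\rangle$ minorizes $f$, equals $f$ at $\xi_r$, and is affine near $\xi_r$ with gradient $p$.

As $x$ crosses $I$, the point $Z^{k-1}(x)$ moves at speed $q^{k-1}$ from a node in $[0,1]$ to an adjacent node. Take the piece of $\chi$ on the other side of the starting node, and let $t_0$ index the corresponding constraint. For $x\in I$,

$$\varphi(x)-f_{t_0}(x,V(x))=\kappa\,s_{k-1}\,q^{-1}q^{k-1}(x-\bar x)=q^k\varepsilon\,(x-\bar x).$$

So the slack $\gamma$ of this constraint at $\xi_r$ lies in $(0,\varepsilon)$, and $\langle a(t_0),v\rangle=\rho-q^k\varepsilon$.

Set $\pi(t_0):=-\varepsilon$, and $\pi(t):=\gamma-\varepsilon$ for $t\neq t_0$. Then $\|\pi\|_\infty\le\varepsilon$ and $f^\pi(\xi_r)=r+\varepsilon-\gamma>r$. Moreover, $\partial f^\pi(\xi_r)$ contains both $\partial f(\xi_r)$ and $a(t_0)$. Put

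$$\theta:=\frac1{124n^3},\qquad p^*:=\frac{\rho-\theta q^k\varepsilon}{\|v\|^2}\,v,\qquad p:=\frac{p^*-\theta a(t_0)}{1-\theta}.$$

We have $\langle p,v\rangle=\rho$ and $\|p\|\le2(3/2+1/2)=4$. By (13), $p^*=(1-\theta)p+\theta a(t_0)$ belongs to $\partial f^\pi(\xi_r)$. The perturbed system is consistent because $S_f(-1)\neq\emptyset$. Theorem 1 and (12) now give

$$\log\frac{c_{f^\pi}(r)}{c_f(r)}\ge\log\frac{\rho}{\rho-\theta q^k\varepsilon}\ge\frac{\theta q^k\varepsilon}{\rho}\ge\frac{q^k\varepsilon}{186\,n^3}.\qquad\square$$

To compare the two bounds, call a linear system *normalized* if $S_f(-1)\ne\emptyset$ and $0<\|a\|\,c_f(-1)\le200n^3$. Let $\Omega_n(m,\varepsilon)$ be the supremum of those $\lambda$ for which some normalized system of at most $m$ inequalities in $\mathbb R^n$ has $\omega(r,\varepsilon)\ge\lambda$ on a subset of $[0,1]$ of measure at least $1/2$.

**Corollary 11** *There are constants $A_n,B_n>0$ such that, for all $m\ge3k+3$ and $0<\varepsilon\le4^{-k}/(2n)$,*

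$$A_n\min\{\sqrt\varepsilon,\ m^{\lceil n/2\rceil}\varepsilon\}\ \le\ \Omega_n(m,\varepsilon)\ \le\ B_n\min\{\sqrt\varepsilon,\ m^{\lceil n/2\rceil}\varepsilon\}.$$

**Proof.** For the lower bound, apply Theorem 10 with
$$q:=\min\big\{\lfloor(m-3)/k\rfloor-1,\ \lfloor(2n\varepsilon)^{-1/(2k)}\rfloor\big\}\ge2 .$$

For the upper bound, take $\alpha=1/4$. Since $c_f(2)\ge1/\|a\|$, Theorem 3(iii) applies with $K\le200n^3$ and bounds $\Omega_n$ by a multiple of $\sqrt\varepsilon$. If $\varepsilon\le1/(16M)$, Theorem 9 also bounds it by $32M\varepsilon$. Otherwise $\sqrt\varepsilon\le16M\varepsilon$, and the first bound suffices. □

**Remark 12** Take $q=2$ and $\varepsilon=4^{-k}/(2n)$ in Theorem 10. The system has at most $3\lceil n/2\rceil+3$ inequalities, and at all but finitely many levels in $[0,1]$,
$$\omega(r,\varepsilon)\ge\frac{\sqrt\varepsilon}{200\,n^3\sqrt{2n}} .$$
Thus, up to a polynomial factor, square-root sensitivity occurs for exponentially small perturbations of a polynomially conditioned system with $O(n)$ inequalities.
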